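# Federated Learning with Classifier Shift beyond Realizability: How Many Local Models Must Be Fused?

Claude

*Autonomous unpublished manuscript*

## Abstract

When federated clients differ only in their label distributions, a classifier shift gives them all the same optimum, provided that the model can represent the true posterior. Otherwise each client may have a different best model. We ask how many local models must be fused into one shared model whose population cross-entropy, after the shift, is no larger than that of a client's own model. We assume known label distributions, but neither convexity nor realizability.

The answer is governed by a number $\sigma$ computed from the label distributions alone. The posterior given the outputs of $n$ random clients' models fails a new client with probability at most $72\sigma/(n+1)$. For every family of at least two label distributions, this is worst-case optimal up to a constant factor. To serve all of $N$ clients, $O(\sigma\log 2N)$ models suffice and $\sigma$ can be necessary. If each client's class weights vary by a factor of at most $\rho$, then $\lceil\rho\rceil$ models from any finite class match the optimum of that class for all clients at once. For bounded logits, the same counts hold up to any slack $\varepsilon>0$ with a finite fusion rule whose size does not depend on the size of the models.

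## 1 Introduction

Federated learning trains a shared model on data that remain with the clients (McMahan et al., 2017). A client has a reason to use this model only if it is as good as one that the client could train for itself. Heterogeneous data make this difficult, and one of the most common forms of heterogeneity is class imbalance.

Shen, Wang and Lv (2023) address class imbalance with FedShift, which adds the logarithm of the ratio of local to global class probabilities to the logits. Their Theorem 1 says that every local optimum then becomes a global optimum. Its proof identifies the optimal model with the true posterior, so it needs a model class that contains this posterior. For a restricted class the conclusion can fail. With $K$ classes and an imbalance factor of only two, there can be $2^{\Omega(K)}$ different local optima (Section 4.3). The question is then how much larger the shared model must be for the shift to be the only personalization needed.

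In this work we answer this question for population cross-entropy under label shift with known label distributions. Our method, ShiftFuse, places a shared head on the outputs of a few local models. We say that it *serves* a client if its shifted loss is at most that of the client's own model. The bounds involve the *separation number* $\sigma$ of the label distributions.

- **New clients.** Fusing $n$ random local models serves a new client with probability at least $1-72\sigma/(n+1)$. A worst-case lower bound matches up to a constant for every family of at least two label distributions (Theorems 1 and 3).
- **All clients.** Some $O(\sigma\log 2N)$ local models serve all $N$ clients. In the worst case, a shared model of any form needs about $\sigma$ times as many bits as a local one (Theorems 1 and 3).
- **Bounded imbalance.** If each client's class weights vary by a factor of at most $\rho$, then $\lceil\rho\rceil$ models from any finite class match its optimum for every client. This number is sharp when $K\ge2\lceil\rho\rceil$ (Theorem 4).
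- **Missing classes.** For all label histograms with at most $m$ examples per class, $\sigma=\Theta(K^2\log 2m)$. Here $O(K^2\log^2 2m)$ models from any finite class match its optimum for every client (Proposition 1 and Theorem 4).

These guarantees have no error term when the head is the posterior given the models' outputs. For bounded logits and finitely many label distributions, they also hold with finite heads, up to any slack $\varepsilon>0$. The finite heads have size exponential in the number of fused models in Theorem 1, and polynomial size in Theorem 4. Theorem 2 gives an iterative protocol with polynomial-size heads that converges linearly down to this slack.

## 2 Related Works

Correcting a classifier for new class priors is classical (Saerens et al., 2002; Menon et al., 2021). Federated versions include FedRoD (Chen and Chao, 2022), FedLC (Zhang et al., 2022) and FedShift. Yu et al. (2020) observed that clients often prefer their local models. Cho et al. (2022) call the fraction of clients that prefer the global model its *appeal*, and prove convergence to a stationary point of a surrogate for it. We bound this fraction itself, counting ties in favor of the global model. Clustered methods (Ghosh et al., 2020) let each client select one of several models, whereas we combine outputs as in stacking (Wolpert, 1992).

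The closest theory is omniprediction (Gopalan et al., 2022), which seeks one predictor that competes with a class under many losses. Chernov and Vovk (2009) treat an online version using all the competing experts. For arbitrary classes, the known constructions use polynomially many base models in $1/\varepsilon$ (Gopalan et al., 2023; Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). Błasiok et al. (2023) obtain multicalibration by enlarging a network by a similar factor. These results cover wider families of losses than ours.

For binary matching losses and linear comparators, Bateni et al. (2026) reduce the $O(1/\varepsilon^2)$ single-index models of Hu et al. (2025) to one. To our knowledge, no earlier bound for arbitrary classes under label shift is independent of both $\varepsilon$ and the number of clients, or tight for each family of label distributions.

Several of our tools are borrowed. Lemma 1 is the boosting argument of Hébert-Johnson et al. (2018), in the form used by Gopalan et al. (2023). Lemma 3 uses the deletion method (Alon and Spencer, 2016), and Theorem 1 ends with a leave-one-out argument (Haussler et al., 1994). The separation number is a weighted relative of the star number (Hanneke and Yang, 2015) and of chain length (Brakensiek and Guruswami, 2025).

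Section 3 formulates the problem, presents the method, and proves the upper and lower bounds. Section 4 treats common data partitions, and Section 5 concludes.

## 3 ShiftFuse: Model Fusion with Classifier Shift

### 3.1 Problem Formulation

Let $P$ be the global distribution of $(X,Y)$, where $Y\in[K]$ has class probabilities $\pi_k>0$.

**Assumption 1.** *Every client $i$ has $P_i(x\mid y)=P(x\mid y)$ and a known label distribution supported on at least two classes.*

This assumption holds throughout. Clients with one class can be ignored, since their shifted loss is zero.

Client $i$ has the *weight vector* $a_i=(P_i(k)/\pi_k)_k$, and $\mathcal A$ denotes the set of weight vectors that may occur. A *model* is a map $q$ from inputs to the probability simplex with finite global cross-entropy. For $b\in\mathbb R_+^K$ define

$$
\ell_b(p,y)=b_y\ln\frac{\langle b,p\rangle}{b_yp_y},\qquad L_b(q)=\mathbb E_P\,\ell_b(q(X),Y),
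$$

with $\ell_b(p,y)=0$ when $b_y=0$. Then $L_i:=L_{a_i}$ is the cross-entropy of client $i$ after adding $\ln a_i$ to the logits, which is the FedShift objective. The global loss is $L:=L_{\mathbf 1}$.

**Local models.** Client $i$ owns an arbitrary model $h_i$, for example a minimizer of $L_i$ over a neural architecture. A model $q$ *serves client $i$ with slack $\varepsilon$* if $L_i(q)\le L_i(h_i)+\varepsilon$. Including a client with $a_i=\mathbf 1$ also gives a comparison with centralized training.

**Separation number.** Let $b_1,\dots,b_s$ be positive multiples of members of $\mathcal A$. For each $j$, mark a pair of classes $e_j=\{k,l\}$ in the support of $b_j$, and put

$$
\omega_j(b)=\operatorname{hm}\Big(\frac{b_k}{b_{jk}},\frac{b_l}{b_{jl}}\Big),\qquad \operatorname{hm}(x,y)=\frac{2xy}{x+y},\quad \operatorname{hm}(0,0)=0 .
$$

Thus $\omega_j(b)$ measures how strongly $b$ holds the pair $e_j$, and $\omega_j(b_j)=1$. The family is *separated* if

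$$
\sum_{j\ne i}\omega_j(b_i)<1\quad\text{for every } i. \tag{1}
$$

The *separation number* $\sigma=\sigma(\mathcal A)$ is the largest size of a separated family, which we assume to be finite. Rescaling a class does not change $\sigma$, so it can be computed from raw label counts.

### 3.2 Method

A model that helps one client carries information about some pairs of classes. If this information is fused correctly, it harms nobody and helps every client that holds those pairs. We first make correct fusion precise.

For probability vectors with $\operatorname{supp}p\subseteq\operatorname{supp}q$, let

$$
D_b(p\|q)=\sum_yp_y\big[\ell_b(q,y)-\ell_b(p,y)\big]=\inf_{t>0}\sum_kb_k\,d(p_k,tq_k), \tag{2}
$$

where $d(x,y)=x\ln(x/y)-x+y\ge0$ and $d(0,y)=y$. If $\langle b,p\rangle>0$, the infimum is attained at $t=\langle b,p\rangle/\langle b,q\rangle$. Otherwise both expressions are zero.

The *gain* of a model $r$ over a model $u$ is the function $g(b)=\mathbb E\,D_b(r(X)\|u(X))$. Fix $\eta\ge0$ and a set $\mathcal W$ of weights, equal to $\mathcal A$ unless stated otherwise. We say that $r$ *refines* $u$ if

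$$
|L_b(u)-L_b(r)-g(b)|\le\eta\qquad\text{for all } b\in\mathcal W. \tag{3}
$$

The operation $\mathrm{Fuse}(u_1,\dots,u_s)$ returns a function of the outputs $u_1(x),\dots,u_s(x)$ that refines every $u_j$. We use two implementations.

The *Bayes head* is $r=P(Y=\cdot\mid u_1(X),\dots,u_s(X))$. Conditioning on these outputs shows that $r$ refines every model computed from them, with $\eta=0$ and for all $b$.

A Bayes head can be arbitrarily complicated, so we prove every upper bound for the following *finite head* as well. The proof is in Appendix A.

**Lemma 1.** *Let $\eta>0$, and let $\mathcal W$ be finite with entries at most $M$. Suppose that all output probabilities of $u_1,\dots,u_s$ are at least $\tau>0$. Put $\Lambda=M(1+\ln(1/\tau))$, decreasing $\tau$ if necessary so that $8K\tau\Lambda\le\eta$.*

*Then Fuse can be implemented by at most $J=\lceil32K\Lambda^2/\eta^2\rceil$ explicit update steps, each specified by one of $2s|\mathcal W|$ symbols. Its output probabilities are at least $\tau$. With probability $1-\delta$, these steps can be found from $O\big(\Lambda^2\eta^{-2}(J\ln(2s|\mathcal W|)+\ln(1/\delta))\big)$ fresh examples from $P$.*

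For a nonempty set $S$ of clients, define the fused model $q_S$ as follows.

- With Bayes heads, $q_S=\mathrm{Fuse}(h_j:j\in S)$.
- With finite heads, $q_{\{i\}}=h_i$ and $q_S=\mathrm{Fuse}(q_{S-j}:j\in S)$, using a fixed rule. This takes fewer than $2^{|S|}$ heads.

In both cases $q_{\{i\}}$ refines $h_i$, and $q_{S+j}$ refines $q_S$.

> **Algorithm 1: ShiftFuse**
>
> Every client trains its own model $h_i$ once, by any method.
>
> **One-shot mode.** Sample $n$ clients, collect their models, and return $q_{[n]}$.
>
> **Iterative mode.** Set $q_1=h_1$. For $t=1,2,\dots$:
> 1. Client $i$ reports $\Delta_i^t=(L_i(q_t)-L_i(h_i)-2t\eta)_+$. If all reports are zero, keep $q_t$ from then on.
> 2. The server draws $j$ with probability proportional to $\Delta_j^t$ and broadcasts $h_j$.
> 3. Set $q_{t+1}=\mathrm{Fuse}(q_t,h_j)$.
>
> **Prediction.** Client $i$ adds $\ln a_i$ to the logits of the shared model.

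The analysis rests on two lemmas. The first splits any gain exactly into contributions of pairs of classes.

**Lemma 2.** *Every gain $g$ is nonnegative, positively homogeneous, and nondecreasing in each coordinate. For each $b$ there are numbers $w_e\ge0$, indexed by pairs $e\subseteq\operatorname{supp}b$, such that*

$$
\sum_ew_e=g(b),\qquad g(b')\ge\sum_ew_e\min_{k\in e}\frac{b'_k}{b_k}\quad\text{for all } b'\in\mathbb R_+^K .
$$

**Proof:** It suffices to treat $D_b=D_b(p\|q)$ and then take expectations. By (2), this is an infimum of linear functions of $b$ with nonnegative coefficients. It is therefore nonnegative, homogeneous, monotone and superadditive.

If $D_b=0$, take $w=0$. Otherwise let $t$ be optimal and put $\xi_k=b_k(p_k-tq_k)$. Then $\sum_k\xi_k=0$ and $Z=\sum_k(\xi_k)_+>0$. For each pair $e=\{k,l\}$ with $\xi_k>0>\xi_l$, define a vector supported on $e$ by

$$
b^e_k=b_k|\xi_l|/Z,\qquad b^e_l=b_l\xi_k/Z .
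$$

We have $\langle b^e,p-tq\rangle=0$, so the same $t$ is optimal for $b^e$. The sum $\sum_eb^e$ equals $b$ where $\xi\ne0$ and is zero elsewhere. Classes with $\xi_k=0$ contribute nothing to (2), so $D_b=\sum_eD_{b^e}$.

Finally, $b'\ge\sum_e(\min_{k\in e}b'_k/b_k)\,b^e$ coordinatewise. The claim follows with $w_e=D_{b^e}$. ∎

The second lemma says that gains for many more than $\sigma$ clients must overlap.

**Lemma 3.** *Let $b_1,\dots,b_r$ be positive multiples of members of $\mathcal A$, and let $g_j$ be gains with $g_j(b_j)\ge1$. Put $\Sigma=\sum_{i\ne j}\min\{1,g_j(b_i)\}$. Then $pr-2p^2\Sigma\le\sigma$ for every $p\in[0,1]$.*

**Proof:** Apply Lemma 2 to $g_j$ at $b_j$, and draw $e_j$ with probability proportional to $w_e$. Since $\operatorname{hm}\le2\min$, we get $\mathbb E\,\omega_j(b_i)\le2g_j(b_i)$. Hence

$$
\mathbb E\min\{1,\omega_j(b_i)\}\le2\min\{1,g_j(b_i)\}.
$$

Keep each index independently with probability $p$. Then delete every kept $i$ for which the sum of $\min\{1,\omega_j(b_i)\}$ over the other kept indices is at least one. By Markov's inequality, at most $2p^2\Sigma$ indices are deleted in expectation. The survivors satisfy (1), so there are at most $\sigma$ of them. ∎

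We can now prove the main result. With Bayes heads, both slacks below are zero.

**Theorem 1.** *Under Assumption 1, use Bayes heads, or finite heads under the conditions of Lemma 1.*

*(a) Draw $n+1\ge2$ clients independently from any distribution on a countable population. The fusion $q_{[n]}$ of the first $n$ serves the last with slack $(n+2)\eta$, except with probability at most $72\sigma/(n+1)$.*

*(b) Any $N$ clients contain a set $S$ of size at most $144\sigma\log_2(2N)$ such that $q_S$ serves all of them with slack $(|S|+2)\eta$.*

**Proof:** For nonempty $S$ and $i\notin S$, define

$$
\begin{aligned}
\Delta_i(S)&=L_i(q_S)-L_i(h_i)-(|S|+2)\eta,\\
\Gamma_i(S)&=L_i(h_i)-L_i(q_{S+i})+(|S|+1)\eta,\\
V_i(S)&=\Delta_i(S)+\Gamma_i(S).
\end{aligned}
$$

Up to slack, $\Gamma_i$ is what $S$ adds to the client's model, and $V_i$ is what the client's model adds to $S$. A chain of $|S|+1$ refinements leads from $h_i$ to $q_{S+i}$, so $\Gamma_i(S)\ge0$.

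Let $g_{S,j}$ be the gain of $q_{S+j}$ over $q_S$. For distinct $i,j\notin S$, (3) gives

$$
\Delta_i(S)-\Delta_i(S+j)\ge g_{S,j}(a_i),\qquad
\Gamma_i(S+j)-\Gamma_i(S)\ge g_{S+i,j}(a_i),\qquad
g_{S,i}(a_i)\ge V_i(S). \tag{4}
$$

*Claim: in any finite set $W$ of at least two clients, fewer than $72\sigma$ members $i$ have $\Delta_i(W-i)>0$.*

Suppose that a set $I$ of $72\sigma$ members has this property. By (4), $\Delta_i(S)>0$ for all $i\in I$ and all nonempty $S\subseteq I-i$. From now on we work inside $I$. The ratio

$$
z_i(S)=\Gamma_i(S)/V_i(S)
$$

lies in $[0,1)$ and is nondecreasing in $S$. We show that it grows too fast to stay below one.

The function $\Gamma/(\Gamma+\Delta)$ increases with $\Gamma$ and decreases with $\Delta$. Use the first inequality in (4) when adding $j$, and the second when removing $j$. Together with $1/(1-x)\ge1+x$ for $0\le x<1$, they give

$$
z_i(S+j)-z_i(S)\ge z_i(S)\,\frac{g_{S,j}(a_i)}{V_i(S)}\qquad(j\notin S+i), \tag{5}
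$$

$$
z_i(S)-z_i(S-j)\ge(1-z_i(S))\,\frac{g_{S+i-j,\,j}(a_i)}{V_i(S)}\qquad(j\in S,\ |S|\ge2). \tag{6}
$$

Let $\bar z_t$ be the average of $z_i(S)$ over all pairs with $|S|=t$ and $i\notin S$. Let $f_t$ be the fraction of these pairs with $z_i(S)\ge1/2$. Fix $4\sigma\le t\le68\sigma$.

First fix $S$ of size $t$. Suppose that $r$ of its $s=72\sigma-t$ outsiders have $z_i(S)\ge1/2$. Apply Lemma 3 to them with $b_i=a_i/V_i(S)$, $g_i=g_{S,i}$ and $p=4\sigma/s$. Its hypothesis holds by the last inequality in (4), and it yields

$$
\frac{\Sigma}{s^2}\ge\frac{4r/s-1}{32\sigma}.
$$

By (5), the increments $z_i(S+j)-z_i(S)$ over ordered pairs of distinct outsiders sum to at least $\Sigma/2$. Averaging over $S$ gives

$$
\bar z_{t+1}-\bar z_t\ge\frac{4f_t-1}{64\sigma}. \tag{7}
$$

Next fix a set $Q$ of size $s=t+1$. Apply Lemma 3 to its members with $z_i(Q-i)<1/2$, taking $b_i=a_i/V_i(Q-i)$, $g_i=g_{Q-i,i}$ and $p=4\sigma/s$. Using (6) with $S=Q-i$ and averaging over $Q$, we obtain in the same way

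$$
\bar z_t-\bar z_{t-1}\ge\frac{4(1-f_t)-1}{64\sigma}. \tag{8}
$$

Adding (7) and (8) gives $\bar z_{t+1}-\bar z_{t-1}\ge1/(32\sigma)$. Over the $64\sigma+1$ values of $t$, the right sides sum to more than $2$. The left sides telescope to less than $2$. This contradiction proves the claim.

For (a), apply the claim to the $n+1$ draws, treating repeated draws as different clients. The events $\{\Delta_i([n+1]-i)>0\}$ have equal probability, so each has probability at most $72\sigma/(n+1)$.

For (b), say that $S$ *covers* $i$ if $q_S$ serves $i$ with slack $(|S|+2)\eta$. A set covers its own members, and covering is preserved when the set grows. Let $U$ be the set of uncovered clients. If $|U|<144\sigma$, add all of $U$.

Otherwise choose $W\subseteq U$ of size $144\sigma$ and $i\in W$ uniformly. By the claim, $W-i$ covers $i$ with probability more than $1/2$. Given $W-i$, the client $i$ is uniform on the rest of $U$. Hence some set of $144\sigma-1$ clients covers more than half of $U$, and we add it. After at most $\log_2(2N)$ rounds, everyone is covered. ∎

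The number of models in Theorem 1 does not depend on the architecture, the input distribution or the slack. Fitting a finite head uses only averages over examples, which can be summed across clients.

### 3.3 Convergence Analysis

The iterative mode needs only one two-input head per upload. It converges linearly, with $\sigma$ playing the role of a condition number.

**Theorem 2.** *In the setting of Theorem 1, run the iterative mode on $N$ clients with exact population reports. Put $R_t=\frac1N\sum_i(L_i(q_t)-L_i(h_i))_+$. Then*

$$
\mathbb E R_t\le\Big(1-\frac1{8\sigma}\Big)^{t-1}R_1+2t\eta .
$$

**Proof:** Condition on $q_t$, and suppose that $\Phi_t=\sum_i\Delta_i^t>0$. Let $\nu$ be the sampling distribution in step 2. For $j$ in its support, let $g_j$ be the gain of $\mathrm{Fuse}(q_t,h_j)$ over $q_t$.

This fusion refines both inputs, so $g_j(a_j)\ge L_j(q_t)-L_j(h_j)-2\eta\ge\Delta_j^t$. If $j$ is drawn, then $\Delta_i^{t+1}\le(\Delta_i^t-g_j(a_i))_+$ for every $i$. Therefore

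$$
\mathbb E\,\Phi_{t+1}\le(1-\theta)\Phi_t,\qquad\theta=\mathbb E_{i,j\sim\nu}\min\{1,g_j(a_i/\Delta_i^t)\}.
$$

Apply Lemma 3 with $p=1$ to $2\sigma$ independent draws from $\nu$, with $b_i=a_i/\Delta_i^t$. Taking expectations gives $2\sigma-2(2\sigma)^2\theta\le\sigma$, so $\theta\ge1/(8\sigma)$. The result follows from $\Phi_1\le NR_1$ and $R_t\le\Phi_t/N+2t\eta$. ∎

We next show that no method can avoid $\sigma$.

**Theorem 3.** *Let $\mathcal A$ contain at least two vectors. There are $\varepsilon,\tau,C>0$ and $\sigma$ weight vectors in $\mathcal A$, all depending only on $\mathcal A$ and $\pi$, with the following property.*

*There are arbitrarily large finite classes $\mathcal H$ with output probabilities at least $\tau$, each with a family of distributions $P^\theta$ having class probabilities $\pi$. Let each of the $\sigma$ clients own its optimum in $\mathcal H$, and allow slack $\varepsilon$.*

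*(a) Under each $P^\theta$, no function of the outputs of fewer than $\sigma$ members of $\mathcal H$ serves all the clients.*

*(b) Under each $P^\theta$ and for each $n\ge1$, some distribution on the clients makes every fusion of $n$ sampled models fail a new client with probability at least $\frac1{2e}\min\{1,\sigma/(n+1)\}$.*

*(c) If a set $\mathcal G$ of arbitrary models contains, for every $\theta$, one that serves all the clients, then $\log_2|\mathcal G|\ge\sigma\log_2|\mathcal H|-C$.*

**Proof:** Take a separated family $(b_j,e_j)_{j\le\sigma}$. Inputs are pairs $(j,v)$, with a region $j\in\{0,\dots,\sigma\}$ and $v\in\{0,1\}^B$. Choose nonzero keys $\theta_1,\dots,\theta_\sigma\in\{0,1\}^B$, and let $\chi_j(v)=(-1)^{\langle\theta_j,v\rangle}$.

Region $j\ge1$ contains only the two classes in $e_j=\{k,l\}$, with

$$
P^\theta((j,v),k)=\frac{\lambda(1+\gamma\chi_j(v))}{2^Bb_{jk}},\qquad
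P^\theta((j,v),l)=\frac{\lambda(1-\gamma\chi_j(v))}{2^Bb_{jl}} .
$$

For small $\lambda>0$, every class has positive remaining mass. We spread this mass uniformly over region $0$.

Let $q^0$ be the posterior given the region. Let $G_j(b)$ be the largest possible reduction of $L_b$ on region $j$ relative to $q^0$, which is attained by the true posterior. Write $x=b_k/b_{jk}$, $y=b_l/b_{jl}$ and

$$
\psi(s)=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)=\tfrac{s^2}2+O(s^4).
$$

Then $G_j(b)$ is the weighted mass of the region times the mutual information between the label and $\chi_j$:

$$
G_j(b)=\lambda(x+y)\Big[\psi(\gamma)-\psi\Big(\gamma\frac{x-y}{x+y}\Big)\Big]=\lambda\gamma^2\omega_j(b)+O(\gamma^4).
$$

It is zero if $x+y=0$. By (1), we can fix $\gamma\in(0,1)$ so small that

$$
\kappa=\min_i\Big[G_i(b_i)-\sum_{j\ne i}G_j(b_i)\Big]>0 .
$$

For every region $j\ge1$ and every nonzero key, form the model that uses the posterior for that key on region $j$ and uses $q^0$ elsewhere. Replace each output $p$ by $(1-K\tau)p+\tau\mathbf 1$. These $\sigma(2^B-1)$ models form $\mathcal H$.

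Let $h_i$ be the model for region $i$ with the correct key. For small $\tau$, independent of $B$, the smoothing changes each $L_{b_i}(h_i)$ by at most $\kappa/4$. Put $\varepsilon=\kappa/(4\max_i\langle b_i,\pi\rangle)$, and note that $a_i=b_i/\langle b_i,\pi\rangle$.

Suppose that $L_i(q)\le L_i(h_i)+\varepsilon$. Then $q$ improves on $L_{b_i}(q^0)$ by at least $G_i(b_i)-\kappa/2$. By the definition of $\kappa$, at least $\kappa/2$ of this improvement comes from region $i$.

On that region, the shifted prediction of $q^0$ is $(\frac12,\frac12)$. Renormalize the shifted prediction of $q$ on $e_i$, which cannot increase its loss, and write it as $(1\pm\zeta(v))/2$. The improvement on region $i$ is at most

$$
\lambda\,\mathbb E_v\big[(1+\gamma\chi_i)\ln(1+\zeta)+(1-\gamma\chi_i)\ln(1-\zeta)\big]\le2\lambda\gamma\,\mathbb E_v[\zeta\chi_i],
$$

where $v$ is uniform. Consequently

$$
\mathbb E_v[\zeta\chi_i]\ge\frac{\kappa}{4\lambda\gamma}. \tag{9}
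$$

The left side vanishes for every member of $\mathcal H$ other than $h_i$, so $h_i$ is the local optimum. It also vanishes for any function of models built for other regions, because those models are constant on region $i$. This proves (a).

For (b), give probability $p=1/\max\{n+1,\sigma\}$ to each of $\sigma-1$ clients, and the rest to the last one. The new client is absent from the sample with probability at least $(\sigma-1)p(1-p)^n$, and then (9) fails. Now use $(1-p)^n\ge1/e$ and $\sigma\ge2$ (Proposition 1(i) below).

For (c), Parseval's identity shows that a fixed $q$ satisfies (9) for at most $C_0=(4\lambda\gamma/\kappa)^2$ keys in each region. Thus $|\mathcal G|\ge((2^B-1)/C_0)^\sigma$. ∎

Conversely, suppose that $|\mathcal A|=N$ and that $\mathcal H$ is any finite class with probabilities at least $\tau$. Theorem 1(b) with finite heads gives a set $\mathcal G$ that works for every distribution with class probabilities $\pi$, and

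$$
\log_2|\mathcal G|\le144\,\sigma\log_2(2N)\log_2|\mathcal H|+C'(\mathcal A,\tau,\varepsilon).
$$

So, for large models and small slack, $\sigma$ determines the worst-case growth in model size up to a factor $O(\log 2N)$.

## 4 Results for Common Partitions

### 4.1 Impact of Data Heterogeneity

Let $\mathcal A_\rho$ consist of all weight vectors with $\max_ka_k\le\rho\min_ka_k$. Let $\mathcal A^{(m)}$ consist of the weight vectors of all label histograms in $\{0,\dots,m\}^K$ with at least two classes.

**Proposition 1.**

*(i) If $|\mathcal A|\ge2$, then $\sigma\ge2$.*

*(ii) $\sigma(\mathcal A_\rho)\le\lceil\rho\rceil$, with equality if $K\ge2\lceil\rho\rceil$.*

*(iii) $\binom K2(1+\lfloor\log_{25}m\rfloor)\le\sigma(\mathcal A^{(m)})\le2\binom K2(1+2\log_2m)$.*

**Proof:** (i) Take two distinct vectors. If their supports agree, mark for both a pair on which they are not proportional. Rescale so that their coordinate ratios on this pair are $R$ and $1/R$, and use $\operatorname{hm}(R,1/R)<1$. Otherwise, say that $b_1$ has a class missing from $b_2$. Include that class in $e_1$, choose any $e_2$, and scale $b_1$ down.

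(ii) In a separated family of size $s$, choose $i$ with the largest value of $\min_kb_{ik}$. Then $\omega_j(b_i)\ge1/\rho$ for all $j$, so $s-1<\rho$. For equality, take $\lceil\rho\rceil$ disjoint pairs $e_j$, and let $b_j$ equal $\rho$ on $e_j$ and $1$ elsewhere.

(iii) Work with raw counts. Group a separated family by the marked pair $\{k,l\}$ and the integer $\lfloor\log_2(mb_{jk}/b_{jl})\rfloor$. There are at most $\binom K2(1+2\log_2m)$ groups. Within a group, the member $i$ with the largest $b_{ik}$ has $\omega_j(b_i)\ge\operatorname{hm}(1,\frac12)=\frac23$ for every other member $j$. Each group therefore has at most two members.

For the lower bound, take on each pair the histograms $(25^t,1)$ for $0\le t\le\log_{25}m$, rescaled to $(5^t,5^{-t})$. Different pairs contribute zero to (1). The same pair contributes less than $\sum_{s\ne0}2\cdot5^{-|s|}=1$. ∎

Apply part (i) and Theorem 3 to $\mathcal A=\{\mathbf 1,a\}$. For every $a\ne\mathbf 1$, they give a model class and a distribution for which the shifted local optimum differs from the global optimum.

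### 4.2 Impact of the Number of Clients

For these two families, the dependence on $N$ can be removed.

**Theorem 4.** *Under Assumption 1, let $\mathcal H$ be any finite class of models. There is a model $q$, built from $T$ members of $\mathcal H$ by $T-1$ two-input fusions, such that*

$$
L_a(q)\le\min_{h\in\mathcal H}L_a(h)+5T\eta\qquad\text{for every } a\in\mathcal A,
$$

*where (a) $T=\lceil\rho\rceil$ if $\mathcal A\subseteq\mathcal A_\rho$, and (b) $T\le2K^2\log_2^2(2m)$ if $\mathcal A\subseteq\mathcal A^{(m)}$. Bayes heads give $\eta=0$. Finite heads give any $\eta>0$ when $\mathcal A$ is finite and the output probabilities are bounded away from zero.*

By Theorem 3 and Proposition 1, part (a) is sharp for $\mathcal A_\rho$ when $K\ge2\lceil\rho\rceil$. Part (b) is sharp for $\mathcal A^{(m)}$ up to a factor $O(\log2m)$.

**Proof of (a):** Take $\mathcal W=\mathcal A\cup\{\mathbf 1\}$. We select models greedily, using only the global loss. Let $q_1$ minimize $L$ over $\mathcal H$, and let $q_{t+1}$ minimize $L$ among the models $\mathrm{Fuse}(q_t,h)$ with $h\in\mathcal H$.

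The case $T=1$ is immediate. Otherwise choose $t<T$ with the smallest decrement $\delta_t=L(q_t)-L(q_{t+1})$, and note that $\delta_t\ge-\eta$.

Fix $a$ and $h$. Put $c=\min_ka_k\le1$ and $r=\mathrm{Fuse}(q_t,h)$. By Lemma 2, every gain satisfies $cg(\mathbf 1)\le g(a)\le c\rho g(\mathbf 1)$. With (3), this gives

$$
\begin{aligned}
L_a(q_t)-L_a(r)&\le c\rho\,[L(q_t)-L(r)]+(\rho+1)\eta,\\
L_a(h)-L_a(r)&\ge c\,[L(h)-L(r)]-2\eta,\\
L_a(q_t)-L_a(q_T)&\ge c\,[L(q_t)-L(q_T)]-2(T-1)\eta .
\end{aligned}
$$

Subtracting the last two lines from the first,

$$
L_a(q_T)-L_a(h)\le c\Big[(\rho-1)\big(L(q_t)-L(r)\big)-\big(L(h)-L(q_T)\big)\Big]+(3T+1)\eta .
$$

The greedy rule gives $L(q_t)-L(r)\le\delta_t$. Also $L(h)-L(q_T)\ge L(q_1)-L(q_T)\ge(T-1)\delta_t$. The bracket is therefore at most $(\rho-T)\delta_t\le\eta$, and $3T+2\le5T$. ∎

**Proof of (b):** Let $\mathcal W$ contain the unnormalized vectors $b=(c_k/\pi_k)_k$ of all histograms $c$ in the definition of $\mathcal A^{(m)}$. It suffices to prove the bound for these, since normalization only reduces the slack. Write $L_b^*=\min_{\mathcal H}L_b$.

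Let $\mathcal B\subseteq\mathcal W$ correspond to the histograms with exactly two nonzero counts, both powers of two. Then $|\mathcal B|\le\binom K2\log_2^2(2m)$. For $b\in\mathcal W$, round its nonzero counts down to powers of two. Let $\mathcal B(b)$ be the restrictions of the result to the pairs in its support. Lemma 2 gives, for every gain,

$$
\max_{\beta\in\mathcal B(b)}g(\beta)\le g(b)\le2\sum_{\beta\in\mathcal B(b)}g(\beta). \tag{10}
$$

Build $q_1,\dots,q_{|\mathcal B|}$ by fusing in one minimizer of each $L_\beta$, $\beta\in\mathcal B$. For $t\ge|\mathcal B|$, define

$$
\begin{aligned}
\Gamma_\beta(t)&=L_\beta^*-L_\beta(q_t)+t\eta\ \ge0,\\
\Delta_b(t)&=L_b(q_t)-L_b^*-5t\eta,\\
V_b(t)&=\Delta_b(t)+\max_{\beta\in\mathcal B(b)}\Gamma_\beta(t).
\end{aligned}
$$

Stop if every $\Delta_b(t)\le0$. Otherwise, among the $b$ with $\Delta_b(t)>0$, choose one with the largest $V_b(t)$, and call this value $U_t>0$. Set $q_{t+1}=\mathrm{Fuse}(q_t,h)$, where $h$ minimizes $L_b$. Let $g_t$ be the gain of $q_{t+1}$ over $q_t$.

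By (3), each $\Gamma_\beta$ increases by an amount between $g_t(\beta)$ and $g_t(\beta)+2\eta$. Each $\Delta_{b'}$ decreases by at least $g_t(b')+4\eta$. By (10), every $V_{b'}$ is nonincreasing, and hence so is $U_t$.

Since $q_{t+1}$ also refines $h$, (3) and (10) show that for every $\beta\in\mathcal B(b)$,

$$
L_b(h)-L_b(q_{t+1})\ge L_\beta(h)-L_\beta(q_{t+1})-2\eta\ge\Gamma_\beta(t)-(t+3)\eta .
$$

It follows that

$$
g_t(b)\ge L_b(q_t)-L_b(q_{t+1})-\eta\ge U_t+(4t-4)\eta\ge U_t .
$$

Charge each $\beta\in\mathcal B(b)$ the amount $\min\{g_t(\beta)/U_t,\frac12\}$. By (10), the total charge in this step is at least $\frac12$.

Now consider any finite run of steps, and let $t^*$ be the last one that charges a given $\beta$. Its earlier charges sum to at most $\Gamma_\beta(t^*)/U_{t^*}\le1$, so its total charge is at most $\frac32$. There are therefore at most $3|\mathcal B|$ steps, and $T\le4|\mathcal B|$. ∎

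### 4.3 Comparison with Model Selection

Letting each client select a model can be exponentially more expensive than fusion. Arrange $K=2s$ equally likely classes into $s$ pairs, and let $X=Y$. For each set $A$ of $\lfloor s/2\rfloor$ pairs, let $h_A$ output the true label on the pairs in $A$, and the uniform distribution on the correct pair otherwise. Let client $A$ give the pairs in $A$ twice the weight of the others.

The loss of $h_{A'}$ for this client is $\ln2$ times the client's mass outside $A'$, so its unique optimum is $h_A$. Serving everyone by selection from this class requires all $\binom{s}{\lfloor s/2\rfloor}$ models. By Theorem 4(a), two models suffice with fusion.

## 5 Conclusion

Under label shift, a classifier shift can match the cross-entropy of personalized models without realizability, provided that the shared model fuses enough local models. The separation number determines the worst-case failure probability for new clients up to a constant, and the number of models needed for all clients up to a logarithm. For bounded imbalance and sufficiently many classes, that number is exactly $\lceil\rho\rceil$.

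We prove no corresponding result for accuracy, make no privacy claim, and report no experiments. Theorem 4 also relies on exact optimization over the model class. It remains open whether the factor $\log 2N$ in Theorem 1(b) can be removed, and whether Theorem 1(a) holds with polynomial-size heads.

## Appendix A: Proof of Lemma 1

Let $\mathcal S_\tau$ be the set of probability vectors with all entries at least $\tau$. On this set, $0\le\ell_b(p,y)\le b_y\ln(M/b_y)+M\ln(1/\tau)\le\Lambda$.

For a candidate $r$, a weight $b\in\mathcal W$ and an input $u_j$, put

$$
c_y(x)=\ell_b(u_j(x),y)-\ell_b(r(x),y),
$$

so that $|c_y|\le\Lambda$. The expression inside the absolute value in (3) equals $\mathbb E\langle\mathbf e_Y-r(X),c(X)\rangle$, where $\mathbf e_Y$ is the indicator vector of $Y$. Call this the *defect* of $(b,j)$.

Start from $r=u_1$. While some defect exceeds $\eta/2$ in absolute value, replace $r$ by the Euclidean projection of $r\pm\alpha c$ onto $\mathcal S_\tau$. Here the sign is that of the defect, and $\alpha=\eta/(4K\Lambda^2)$. Each step is specified by $b$, $j$ and a sign.

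The vector $\tilde{\mathbf e}_Y=(1-K\tau)\mathbf e_Y+\tau\mathbf 1$ lies in $\mathcal S_\tau$. Using it in place of $\mathbf e_Y$ changes a defect by at most $2K\tau\Lambda\le\eta/4$. Projection does not increase the distance to $\tilde{\mathbf e}_Y$, so each step reduces $\mathbb E\|r(X)-\tilde{\mathbf e}_Y\|_2^2$ by at least

$$
2\alpha\cdot\frac\eta4-\alpha^2K\Lambda^2=\frac{\eta^2}{16K\Lambda^2}.
$$

This quantity starts at no more than $2$, so the procedure stops within $J$ steps.

For the sample bound, run the same procedure on the empirical distribution. There are at most $(2s|\mathcal W|)^{J+2}$ combinations of a possible head and a pair $(b,j)$. Each defect is the mean of a variable in $[-2\Lambda,2\Lambda]$. By Hoeffding's inequality and a union bound, the stated sample size makes all empirical defects accurate to $\eta/2$ with probability $1-\delta$. All population defects of the returned head are then at most $\eta$ in absolute value. ∎
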